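# Minimax Rates for Semi-Supervised Sufficient Dimension Reduction When the Design Is at Least as Smooth as the Link

Claude

*Autonomous unpublished manuscript*

## Abstract

If the score function of $p$ covariates is known, sufficient dimension reduction (SDR) by Stein's lemma recovers the central subspace (CS) at the rate $\sqrt{p/n_\ell}$ from $n_\ell$ labeled observations. We determine what is lost when the score is unknown and only $n\ge n_\ell$ covariate vectors are observed. We consider the multi-index model with fixed numbers $r$ of indices and $q$ of responses, with sub-Gaussian covariates, score and noise, and with a nondegenerate Stein cross-moment matrix. The link has $\alpha$ derivatives and the covariate density has $\beta$ derivatives, for integers $1\le\alpha\le\beta$. We find the minimax risk up to constants, jointly in $n_\ell$, $n$ and $p$. For $\alpha=\beta=1$, where no score estimator is uniformly consistent, it is the smaller of one and
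$$\sqrt{\frac p{n_\ell}}+\Big(\frac1{n_\ell n}+\frac p{n^2}\Big)^{2/(r+4)}.$$
The rate determines how many unlabeled observations are necessary and sufficient to match an oracle that knows the score. The optimal estimator uses them to find the few directions in which the design is rough, and removes more bias in those directions. It runs in polynomial time when $n$ exceeds a fixed power of $p$.

**Highlights**

- matching bounds in the labeled sample size, total sample size and dimension, for integer smoothness $1\le\alpha\le\beta$
- a necessary and sufficient sample size for the known-score rate
- an optimal estimator that needs no consistent estimate of the score

## 1. Introduction

SDR looks for a few linear combinations $B^\top x$ of the covariates that carry all their information about a response $y$. We study the multi-response multi-index model
$$y=F(B^\top x)+\epsilon,\qquad \epsilon\perp\!\!\!\perp x,\qquad E\epsilon=0, \tag{1}$$
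where $x\in\mathbb R^p$, $y\in\mathbb R^q$, and $B\in\mathbb R^{p\times r}$ has orthonormal columns. The link $F$ and the law of $x$ are unknown. The target is the CS, the column space $\mathcal S(B)$.

Existing methods fall into three groups. The first is inverse regression (Li, 1991). It relies on the linearity condition, and its optimal dependence on $p$ has been studied for Gaussian designs (Lin et al., 2021).

The second group consists of forward regression and semiparametric estimating equations (Hristache et al., 2001; Xia et al., 2002; Ma and Zhu, 2012). These methods avoid the linearity condition, but their guarantees weaken as $r$ grows. For twice differentiable links and fixed $p$, Dalalyan et al. (2008) obtain the rate $n_\ell^{-2/\max(r,4)}$ up to logarithms.

The third group uses the covariate density $\rho$ or its score $s=-\nabla\ln\rho$ (Härdle and Stoker, 1989; Babichev and Bach, 2018; Yuan et al., 2023). Our starting point is Tian (2026), who recovers the CS from the matrix
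$$M=E\{s(x)y^\top\}$$
and estimates $s$ with the help of unlabeled covariates. The resulting bounds inherit the error of a $p$-dimensional score estimate, and there is no minimax lower bound. They leave open how much unlabeled data is needed, and whether the score has to be learned at all.

We answer both questions under Assumptions 1–3 of Section 3. These require sub-Gaussian tails, a lower bound on $\sigma_r(M)$, and integer smoothness $\alpha$ of the link and $\beta\ge\alpha$ of the density. Suppose that $n_\ell$ of $n$ observations are labeled. Put $\gamma=\alpha+\beta$ and
$$h_1=\Big(\frac1{n_\ell n}\Big)^{\frac1{r+2\gamma}},\qquad h_2=\Big(\frac p{n^2}\Big)^{\frac1{r+4\beta}},\qquad h_3=\Big(\frac p{n_\ell n}\Big)^{\frac1{r+2\gamma}}.$$
For fixed $q$ and $r$, we prove that the minimax risk is of order $\min(1,\mathcal E)$, where
$$\mathcal E=\mathcal E(n_\ell,n,p)=\sqrt{p/n_\ell}+h_*^{\gamma},\qquad h_*=\operatorname{median}(h_1,h_2,h_3). \tag{2}$$
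The exponents involve $r$ but not $p$. The scale $h_3$ arises from removing bias in all $p$ directions, and $h_1$ from removing it in one known direction. The scale $h_2$ is the finest at which the covariates alone can reveal the direction that needs the correction.

For fixed $p$ and $n=n_\ell$, the exponent in (2) is familiar from quadratic and doubly robust functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008, 2009). We borrow projection kernels and correlated perturbations of two nuisance functions from that literature. Products of two sample sizes also occur in likelihood-free testing (Gerber and Polyanskiy, 2024). To our knowledge, the joint dependence on $(n_\ell,n,p)$ for the CS, the regime governed by $h_2$, and the estimator that attains it are new.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses limitations. All proofs are in the Appendix.

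## 2. Methodology

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The norms $\|\cdot\|_{L^2}$ and $\|\cdot\|_{\psi_2}$ apply to random variables. The norms $\|\cdot\|_2$ and $\|\cdot\|_{H^k}$ are Lebesgue and Sobolev norms of functions, with squares summed over coordinates. For piecewise smooth functions, derivatives are taken within each piece. The Jacobian of $F$ is $DF$, and $\varphi_k$ is the standard normal density on $\mathbb R^k$.

A *frame* is a $p\times r$ matrix with orthonormal columns. The loss is
$$\operatorname{dist}(\widehat B,B)=\min_{O^\top O=I_r}\|\widehat B-BO\|_F .$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $q,r,\alpha,\beta$ and the bound $K$ of Section 3.

### 2.2. The Model

Let $p>r$ and $q\ge r$. We observe $n_\ell\ge1$ independent pairs from (1) and $n_u\ge0$ further independent copies of $x$, so that $n=n_\ell+n_u$. Stein's identity states that $E\{s(x)f(x)\}=E\nabla f(x)$ for weakly differentiable $f$ such that $f$, $fs$ and $\nabla f$ are integrable under $\rho$. As in Lemma 1 of Tian (2026), it gives
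$$M=B\,E\{DF(B^\top x)\}^\top. \tag{3}$$

### 2.3. Estimation of the CS

#### 2.3.1. Pilot Estimator

Fix a small constant $\delta$. Take a $\delta$-net of the frames, and a finite $\delta$-net of the links allowed by Assumption 2 in the norm $\sup_u|G(u)|/(1+|u|^2)$. Let $(W,G)$ minimize $\sum_i|y_i-G(W^\top x_i)|^2$ over these nets. Only constant accuracy is required of this pilot.

#### 2.3.2. A Score-Free Estimating Function

We represent subspaces near $\mathcal S(W)$ as $\mathcal S(W+\Theta)$ with $W^\top\Theta=0$. Given $\Theta$, put
$$u=(W+\Theta)^\top x,\qquad w=(I-WW^\top)x.$$
Let $g$ be the density of $u$, and let $Q(u)=g(u)E(w\mid u)$. Let $k_b$ be the $N(0,b^2I_r)$ density and put $\phi=k_b*k_b*DG$. Define
$$\Psi(\Theta)=E\big[\{g(u)w-Q(u)\}\,y^\top\phi(u)\big]\in\mathbb R^{p\times r}. \tag{4}$$
This matrix vanishes when $\mathcal S(W+\Theta)$ is the CS. It combines the conditional centering of Ma and Zhu (2012) with the density weighting of Powell et al. (1989).

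Let $\Omega=[-L,L]^r$ for an integer $L$, and divide $\Omega$ into cubes of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection of $L^2(\Omega)$ onto the functions that are polynomials of degree less than $\beta$ on each cube. Its kernel $\Pi_j(u,u')$ is set to zero outside $\Omega^2$. From $m_\ell$ labeled observations and $m\ge m_\ell$ other covariates, marked by primes, compute
$$\widehat\Psi_j=\frac1{m_\ell m}\sum_{i,i'}\Pi_j(u_i,u'_{i'})\,(w_i-w'_{i'})\,y_i^\top\phi(u_i).$$
Increasing $j$ lowers the bias and raises the variance. We choose $j$ separately for different directions of $\mathbb R^p$.

#### 2.3.3. Direction Selection with Unlabeled Data

Put $\Lambda_j=\Pi_{j+1}-\Pi_j$, and define a symmetric kernel $T_j$ by
$$\iint T_j(u,u')f(u)f(u')\,du\,du'=2^{2j\beta}\|\Lambda_jf\|_2^2+\|\Pi_jf\|_{H^\beta}^2. \tag{5}$$
It vanishes unless $u$ and $u'$ lie in the same cube of side $2^{-j}$, and $|T_j|\le C2^{j(r+2\beta)}$. The positive semidefinite matrix
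$$\Gamma_j=\iint T_j(u,u')Q(u)Q(u')^\top du\,du'$$
measures the roughness of the design in each direction. Estimate it by the symmetric part $\widehat\Gamma_j$ of $m^{-2}\sum_{i,i'}T_j(u_i,u'_{i'})w_iw_{i'}'^\top$, using two further sets of $m$ covariates.

Compute $h_1,h_2,h_3,h_*$ from $(m_\ell,m,p)$. Let $J$ be the least $j\ge0$ with $2^{-j}\le h_*$. If $h_*<\min(h_3,m^{-1/r})$, let $j_0$ be the least $j$ with $2^{-j}\le m^{-1/r}$. Otherwise let $j_0=J$. Put
$$d_l=\min\big\{p,\lceil2^{(J-l)(2\gamma+1/2)}\rceil\big\}.$$
For $j_0\le j<J$, let $P_j$ project onto the span of the top $d_l$ eigenvectors of all the $\widehat\Gamma_l$ with $j\le l<J$. Set $P_{j_0-1}=I$ and $P_j=0$ for $j\ge J$. The estimator of (4) is
$$\widehat\Psi(\Theta)=\sum_{j=j_0}^J(P_{j-1}-P_j)\widehat\Psi_j. \tag{6}$$

**Algorithm 1.** The constants $\delta,\eta,b,L,\tau,\zeta,c_1,C_1$ are fixed in the Appendix.

1. Split the labeled sample into thirds. Compute $(W,G)$ from the first and keep the second for labeled batches. Pool the covariates of the third with the unlabeled sample.
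2. Put $\Theta_0=0$ and $\mathcal C=\{\Theta:W^\top\Theta=0,\ \|\Theta\|_F\le C_1\eta\}$. Put $T=\lceil\ln\mathcal E/\ln\zeta\rceil$ and $a_k=c_1\zeta^{(T-k)/2}$.
3. For $k=1,\dots,T$, take fresh batches with $m_\ell=\lceil a_kn_\ell\rceil$ and $m=\lceil a_kn\rceil$. Let $\Theta_k$ be the projection of $\Theta_{k-1}+\tau\widehat\Psi(\Theta_{k-1})$ onto $\mathcal C$.
4. Return an orthonormal basis $\widehat B$ of $\mathcal S(W+\Theta_T)$.

If $\mathcal E$ exceeds a small constant, the algorithm returns an arbitrary frame.

## 3. Theoretical Analysis

We first bound the risk of Algorithm 1 and give a matching lower bound. We then derive the required number of unlabeled observations and consider computation.

**Assumption 1 (Sub-Gaussianity).** For every unit vector $v$, the variables $v^\top x$, $v^\top s(x)$ and $|\epsilon|$ have $\psi_2$-norm at most $K$.

**Assumption 2 (Smoothness).** The link is $C^\alpha$, with $|F(0)|\le K$ and all partial derivatives of orders $1,\dots,\alpha$ bounded by $K$. The density $\rho$ is positive and $C^\beta$. Its directional derivatives satisfy $\|\partial_v^k\rho(x)/\rho(x)\|_{L^2}\le K$ for all unit $v$ and $1\le k\le\beta$.

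**Assumption 3 (Identifiability).** $\sigma_r(M)\ge1/K$.

Assumption 3 is the identifiability condition of Tian (2026). Assumption 1 controls all directions, whereas that paper uses coordinatewise conditions. We assume neither a source condition nor the existence of a convergent score estimator. Let $\mathcal P$ be the class of models (1) that satisfy the three assumptions.

**Theorem 1 (Upper bound).** *Let $1\le\alpha\le\beta$ be integers. For all $p>r$ and $1\le n_\ell\le n$, Algorithm 1 satisfies*
$$\sup_{\mathcal P}E\operatorname{dist}(\widehat B,B)\le C\min(1,\mathcal E).$$

**Theorem 2 (Lower bound).** *Let $1\le\alpha\le\beta$ be integers, and let $K$ exceed a constant depending only on $q,r,\alpha,\beta$. For all $p>r$ and $1\le n_\ell\le n$,*
$$\inf_{\widehat B}\sup_{\mathcal P}E\operatorname{dist}(\widehat B,B)\ge c\min(1,\mathcal E).$$
*The bound remains true if the noise is known to be standard normal and $\varphi_p/2\le\rho\le2\varphi_p$.*

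If the score is known, the sample average of $s(x)y^\top$ gives risk $O(\sqrt{p/n_\ell})$. The proof of Theorem 2 shows that this order is optimal even for a known design.

**Corollary 1 (Matching the oracle).** *Under the conditions of Theorem 2, let $\varepsilon=\sqrt{p/n_\ell}\le1$ and $N=\varepsilon^{-r/\gamma}$. The minimax risk is $O(\varepsilon)$ if and only if*
$$n\gtrsim\operatorname{median}\big(N/p,\ \sqrt{pN}\,\varepsilon^{-2\beta/\gamma},\ N\big).$$
*In particular, $n\gtrsim N$ always suffices, and no unlabeled data are needed if $r\le2\gamma$. For fixed $p$, the condition is $n\gtrsim n_\ell^{r/(2\gamma)}$.*

**Remark 1.** If $\alpha=\beta$, then $h_2\le h_3$ and
$$\mathcal E\asymp\sqrt{\frac p{n_\ell}}+\Big(\frac1{n_\ell n}+\frac p{n^2}\Big)^{2\alpha/(r+4\alpha)}.$$
Until $n$ reaches $pn_\ell$, the order of the second term does not depend on how many observations are labeled. For example, take $\alpha=\beta=1$, $r=12$ and $n_\ell=p^3$. The supervised risk is of order $p^{-5/8}$. It falls like $n^{-1/4}$ up to $n=p^4$, and then like $n^{-1/8}$ up to $n=p^5$, where it reaches the oracle order $p^{-1}$.

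**Remark 2.** For $\beta=1$ the score cannot be estimated uniformly over $\mathcal P$. For small $h$, the density $\varphi_p(x)\{1+h\sin(x_1/h)\}$ is admissible and has Kullback–Leibler divergence at most $h^2$ from $\varphi_p$. Yet the $L^2$ distance between the two scores tends to $1/\sqrt2$ as $h\to0$. The score convergence assumption of Tian (2026) therefore cannot hold uniformly, although the CS can be estimated at the oracle rate.

The exhaustive pilot is the only expensive part of Algorithm 1. With enough unlabeled data, a plug-in Stein estimator can replace it.

**Theorem 3 (Computation).** *Let $1\le\alpha\le\beta$ be integers. There is a constant $C_2=C_2(q,r,\alpha,\beta,K)$ such that, for $n\ge p^{C_2}$, the bound of Theorem 1 is attained in time polynomial in $n$. Real arithmetic and evaluations of finitely many fixed smooth functions count as single operations, and eigendecompositions have polynomial cost.*

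## 4. Limitations and Future Work

The results have three main limitations. First, they require $\alpha\le\beta$. For a smoother link, Theorem 1 applies with $\alpha$ replaced by $\beta$, but we do not claim that the resulting rate is optimal.

Second, $r,\alpha,\beta$ and $K$ are treated as known, and $M$ must have rank $r$. Adaptation and rank-deficient cross-moments are not addressed.

Third, the constants, including $C_2$, may be large. For $n<p^{C_2}$ our pilot takes time exponential in $p$. We have not studied the estimator numerically.

## Appendix A. Proofs of Main Results

### A.1. Technical Lemmas

The map $x\mapsto(u,w)$ has unit Jacobian and inverse $x=W(u-\Theta^\top w)+w$. Differentiating in $u$ with $w$ fixed therefore means differentiating along the columns of $W$. For a function $f$ of $w$, write $[f](u)=\int f(w)\rho(x)\,dw$. Then $g=[1]$ and $Q=[w]$.

We use the Bramble–Hilbert bound (Brenner and Scott, 2008, Chapter 4). If $f$ is in $H^{k'}$ on each cube of side $2^{-j}$, then
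$$\|f-\Pi_jf\|_{H^k}\le C2^{-j(k'-k)}\|f\|_{H^{k'}},\qquad0\le k\le k'\le\beta. \tag{A.1}$$
Summing over coordinates shows that the same constant works for vector-valued $f$.

**Lemma A.1.** *Let $W$ be a frame, $W^\top\Theta=0$ and $\|\Theta\|_F\le1$.*

*(a) For all $u$ and all unit $v$, $[\exp\{c(v^\top w)^2\}](u)\le Ce^{-c|u|^2}$. In particular, $g+|Q|\le Ce^{-c|u|^2}$.*

*(b) $\|g\|_{H^\beta}+\|Q\|_{H^\beta}\le C$, and hence $\operatorname{tr}\Gamma_j\le C$ for all $j$.*

Part (b) bounds a sum over all $p$ coordinates of $Q$. This is why only a few directions can be rough.

**Lemma A.2.** *Let $\eta$ be small and $\delta=c\eta$. If $n_\ell\ge C_\eta p$, then with probability at least $1-2e^{-c_\eta n_\ell}$,*
$$\|G(W^\top x)-F(B^\top x)\|_{L^2}\le\eta. \tag{A.2}$$
*There is a constant $C_1$, independent of $\eta$, such that (A.2) implies*
$$\mathcal S(B)=\mathcal S(W+\Theta^*),\qquad F(B^\top x)=F^*\{(W+\Theta^*)^\top x\}$$
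*for some $\Theta^*\in\mathcal C$ and some $F^*$ that satisfies the link bounds of Assumption 2 with a constant $C$.*

**Lemma A.3.** *There are constants $0<c_0\le C_0$ with the following property. Suppose that $b$ and $\eta/b$ are small and (A.2) holds. Then for every $\Theta\in\mathcal C$, with $\Delta=\Theta^*-\Theta$,*
$$\langle\Psi(\Theta),\Delta\rangle\ge c_0\|\Delta\|_F^2,\qquad\|\Psi(\Theta)\|_F\le C_0\|\Delta\|_F .$$

**Lemma A.4.** *Divide $\Omega$ into cubes of side $h\le1$. Call a function of two observations local if it vanishes unless $u$ and $u'$ lie in the same cube.*

*(a) Let $\bar f$ be the average of a local matrix-valued $f$ over all pairs from independent samples of sizes $m_1\le m_2$. Then*
$$E\|\bar f-E\bar f\|_F^2\le C\Big(\frac{h^r}{m_1}+\frac1{m_1m_2}\Big)E\|f\|_F^2 .$$

*(b) Let $f=T(u,u')ww'^\top$, where $T$ is local and $|T|\le1$, and let $m_1=m_2=m$. If $mh^r\le1$ and $m^2h^{r+2}\ge p$, then $E\|\bar f-E\bar f\|\le C\sqrt{ph^r}/m$.*

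**Lemma A.5.** *Let $\nu$ be the law of $\cos(2\pi\omega)$ for $\omega$ uniform on $[0,1]$, and let $d=r+\gamma$. For small $\mu>0$ there are a smooth function $R(\xi,a)$ on $[-1,1]\times\mathbb R$ and a polynomial $U$ of degree less than $d$ with the following properties.*

*(a) $\int R\,d\nu(\xi)=\int R\,\varphi_1(a)\,da=1$ and $1/2\le R\le2$. The function $R-1$ and its partial derivatives up to order $\beta$ are bounded by $C\mu(1+|a|)$.*

*(b) $\int U\,d\nu=0$, and the coefficients of $U(\xi)-\xi$ are $O(\mu^2)$.*

*(c) For $|a|\le\mu^{-1/2}$ and $k\le d$,*
$$\Big|\int(\xi-\mu a)^kR(\xi,a)\,d\nu-\int U^k\,d\nu\Big|\le Ce^{-c/\mu}.$$

### A.2. Proof of Theorem 1

The loss is bounded, so we may assume that $\mathcal E$ is below a small constant. Then $n_\ell\ge C_\eta p$. Fix $b$ and $\eta$ as in Lemma A.3, and condition on a pilot satisfying (A.2).

Steps 1–4 concern one batch and a fixed $\Theta\in\mathcal C$. In these steps, the scales $h_1,h_2,h_3,h_*$ and the rate $\mathcal E'$ are computed from $(m_\ell,m,p)$. We show that, if $L$ is large and $\mathcal E'$ is small,
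$$E\|\widehat\Psi-\Psi\|_F\le\tfrac14c_0\|\Delta\|_F+C\mathcal E'. \tag{A.3}$$
These matrices have $r$ columns, so their Frobenius and operator norms are comparable. The $P_j$ are independent of the $\widehat\Psi_j$.

*Step 1: decomposition of the mean.* Put $H=\phi^\top F^*$ and $e=F^*(u+\Delta^\top w)-F^*(u)$. Then $E(y\mid x)=F^*(u)+e$ and $|e|\le C|\Delta^\top w|$. Hence $E\widehat\Psi_j=A_j+A_j'$, where
$$A_j=\int_\Omega Q\,\{H\,\Pi_jg-\Pi_j(Hg)\}^\top du,\qquad A_j'=E\big[(w\,\Pi_jg-\Pi_jQ)\,e^\top\phi\big].$$
Since $E(gw-Q\mid u)=0$, we also have $\Psi=E[(gw-Q)e^\top\phi]$. Let $\Psi_\Omega$ be this expectation restricted to $u\in\Omega$. Testing against unit vectors and using Lemma A.1 and (A.1) gives
$$\|\Psi_\Omega-\Psi\|_F\le Ce^{-cL^2}\|\Delta\|_F,\qquad\|A_j'-\Psi_\Omega\|_F\le C2^{-j}\|\Delta\|_F .$$
The first constant does not depend on $L$, which we now fix at a large value. Moreover, $2^{-j_0}\le\max(h_*,m^{-1/r})$ is small when $\mathcal E'$ is small. The projections $P_{j-1}-P_j$ sum to $I$, so
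$$\Big\|\sum_j(P_{j-1}-P_j)A_j'-\Psi\Big\|_F\le\tfrac14c_0\|\Delta\|_F. \tag{A.4}$$

*Step 2: directional bias.* Fix a unit vector $v$. Put $f=v^\top Q$ and $b_l=(v^\top\Gamma_lv)^{1/2}$. By (5),
$$\|\Lambda_lf\|_2\le2^{-l\beta}b_l,\qquad\|\Pi_lf\|_{H^\beta}\le b_l .$$
By (A.1), $\|\Lambda_jg\|_2\le C2^{-j\beta}$ and $\|\Lambda_jg\|_{H^\beta}=\|\Lambda_jg\|_{H^{\beta-1}}\le C2^{-j}$. The function $H$ has $\alpha\le\beta$ bounded derivatives on $\Omega$. Therefore
$$\|(I-\Pi_l)(Hf_0)\|_2\le C2^{-l\alpha}\|f_0\|_{H^\beta}$$
whenever $f_0$ is in $H^\beta$ on each cube of level $l$.

Treating the coordinates of $H$ separately, we have
$$v^\top(A_{j+1}-A_j)=\langle f,H\Lambda_jg\rangle-\langle\Lambda_jf,Hg\rangle .$$
Expand $f=\Pi_jf+\sum_{l\ge j}\Lambda_lf$ in the first term. The range of $\Lambda_l$ is orthogonal to that of $\Pi_l$, so the preceding bounds give
$$\begin{aligned}
|\langle\Lambda_jf,Hg\rangle|&\le\|\Lambda_jf\|_2\|(I-\Pi_j)(Hg)\|_2\le C2^{-j\gamma}b_j,\\
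|\langle\Pi_jf,H\Lambda_jg\rangle|&\le\|(I-\Pi_j)(H\Pi_jf)\|_2\|\Lambda_jg\|_2\le C2^{-j\gamma}b_j,\\
|\langle\Lambda_jf,H\Lambda_jg\rangle|&\le C2^{-2j\beta}b_j\le C2^{-j\gamma}b_j,\\
|\langle\Lambda_lf,H\Lambda_jg\rangle|&\le\|\Lambda_lf\|_2\|(I-\Pi_l)(H\Lambda_jg)\|_2\le C2^{-j}2^{-l\gamma}b_l\qquad(l>j).
\end{aligned}$$
Since $A_j\to0$, summation by parts yields
$$\sum_{j=j_0}^J(P_{j-1}-P_j)A_j=-\sum_{j\ge j_0}(I-P_j)(A_{j+1}-A_j).$$
Put $\bar b_l=\|(I-P_l)\Gamma_l(I-P_l)\|^{1/2}$. If $P_jv=0$, then $P_lv=0$ for every $l\ge j$. Consequently
$$\Big\|\sum_j(P_{j-1}-P_j)A_j\Big\|_F\le C\sum_{j\ge j_0}\Big(2^{-j\gamma}\bar b_j+2^{-j}\sum_{l>j}2^{-l\gamma}\bar b_l\Big)\le C\sum_{l\ge j_0}2^{-l\gamma}\bar b_l. \tag{A.5}$$

*Step 3: accuracy of the selection.* By Lemma A.1(b), the terms of (A.5) with $l\ge J$ sum to at most $Ch_*^\gamma$.

Suppose that $j_0<J$. Then $h_*=\max(h_1,h_2)<m^{-1/r}$. Since $h_1\ge m^{-2/(r+2\gamma)}$, this forces
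$$r\ge2\gamma+1\ge4\alpha+1. \tag{A.6}$$
For $j_0\le l<J$ we have $h_2\le2^{-l}\le m^{-1/r}$, so Lemma A.4(b) applies. Together with (A.6), it gives
$$E\|\widehat\Gamma_l-\Gamma_l\|\le C(2^lh_2)^{(r+4\beta)/2}\le C2^{-(J-l)(2\gamma+1/2)} .$$
If $d_l=p$, then $\bar b_l=0$. Otherwise Weyl's inequality and the trace bound give
$$\bar b_l^2\le\lambda_{d_l+1}(\Gamma_l)+2\|\widehat\Gamma_l-\Gamma_l\|\le C/d_l+2\|\widehat\Gamma_l-\Gamma_l\| .$$
Thus $2^{-l\gamma}E\bar b_l\le C2^{-J\gamma}2^{-(J-l)/4}$. The expectation of (A.5) is therefore at most $Ch_*^\gamma$.

*Step 4: variance.* On $\{u\in\Omega\}$ we have $E(|y|^2\mid x)\le C(1+|\Delta^\top w|^2)$. Let $P$ be a fixed projection of rank $k$. By Lemma A.1(a), each summand of $P\widehat\Psi_j$ has second moment at most $Ck2^{jr}$. Lemma A.4(a) gives
$$E\|P(\widehat\Psi_j-E\widehat\Psi_j)\|_F^2\le Ck\Big(\frac1{m_\ell}+\frac{2^{jr}}{m_\ell m}\Big).$$
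The projections $P_{j-1}-P_j$ are mutually orthogonal and their ranks sum to $p$. For $j>j_0$ the rank is at most $d_{j-1}$. The conditional variance of (6) is thus at most
$$C\Big(\frac p{m_\ell}+\frac{p2^{j_0r}}{m_\ell m}+\sum_{j=j_0+1}^J\frac{d_{j-1}2^{jr}}{m_\ell m}\Big).$$
The middle term is at most $Ch_*^{2\gamma}$ if $h_*=h_3$, and at most $Cp/m_\ell$ otherwise. If the sum is nonempty, (A.6) bounds it by $C2^{Jr}/(m_\ell m)$. This is at most $Ch_*^{2\gamma}$ because $h_*\ge h_1$. Together with (A.4) and Step 3, this proves (A.3).

*Step 5: iteration.* Take $\tau=c_0/C_0^2$ and $\zeta=1-\tau c_0/4$. Lemma A.3 gives
$$\|\Delta-\tau\Psi\|_F\le(1-\tau c_0/2)\|\Delta\|_F .$$
The batch fractions satisfy $a_k\ge c_1\sqrt{\mathcal E}$, so $a_kn_\ell\ge1$. Their sum is at most $c_1/(1-\sqrt\zeta)$, so the batches fit in the data when $c_1$ is small. By (2), the rate for batch $k$ is at most $\mathcal E/a_k\le\sqrt{\mathcal E}/c_1$. Hence (A.3) applies to every batch.

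Put $\Delta_k=\Theta^*-\Theta_k$. Projection onto the convex set $\mathcal C$ does not increase the distance to $\Theta^*$, so
$$E\|\Delta_k\|_F\le\zeta E\|\Delta_{k-1}\|_F+C\mathcal E\zeta^{-(T-k)/2}.$$
Iterating gives $E\|\Delta_T\|_F\le C\zeta^T+C\mathcal E\le C\mathcal E$. Since $\sigma_r(W+\Theta_T)\ge1$,
$$\operatorname{dist}(\widehat B,B)\le\sqrt2\,\|(I-BB^\top)\widehat B\|_F\le\sqrt2\,\|\Delta_T\|_F .$$
Failure of (A.2) adds at most $Ce^{-cn_\ell}\le C\mathcal E$ to the risk. ∎

### A.3. Proof of Theorem 2

Constants in this proof do not depend on $K$. Let $B_0=(e_1,\dots,e_r)$. For $0<\theta\le1/2$ and a unit vector $v\perp\mathcal S(B_0)$, put
$$B_v=\big(\sqrt{1-\theta^2}\,e_1+\theta v,\ e_2,\dots,e_r\big).$$
Then $\operatorname{dist}(B_v,B_0)\ge c\theta$ and $\operatorname{dist}(B_v,B_{v'})\ge c\theta|v-v'|$. For $p$ above a constant $p_0$, there are $e^{cp}$ such vectors at mutual distance at least $1/2$.

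We use Le Cam's and Fano's inequalities (Tsybakov, 2009, Chapter 2) in the following form. Let $\mathbb P_v$ be a mixture of data laws from models in $\mathcal P$ with frame $B_v$. The minimax risk is at least $c\theta$ in either of these cases:

- (i) for one $v$, $\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le1$ for a mixture $\mathbb Q$ of models in $\mathcal P$ with frame $B_0$;
- (ii) $p\ge p_0$, and $\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le c'p$ for all $v$ and one common law $\mathbb Q$, where $c'$ is small.

First take a standard normal design, standard normal noise, and the link $F(z)=(z,0)$. The divergence between the models with frames $B_v$ and $B_0$ is at most $n_\ell\theta^2$. This gives the lower bound $c\min(1,\sqrt{p/n_\ell})$, even for a known design.

It remains to treat the case $h_*^\gamma>\sqrt{p/n_\ell}$. Since $h_*\le h_3$, we then have $nh_*^r\le p/(n_\ell h_*^{2\gamma})\le1$. For a small constant $c_2$, put
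$$h=c_2h_*,\qquad\lambda=h^\alpha,\qquad\mu=h^\beta,\qquad\theta=\lambda\mu .$$

*Step 1: the models.* Let $\chi$ be smooth, equal to one on $[-1/2,1/2]^r$ and supported in $(-1,1)^r$. For independent $\omega_k$ uniform on $[0,1]$, define
$$\xi_\omega(t)=\cos\Big\{2\pi\sum_{k\in\mathbb Z^r}\omega_k\,\chi(t/h-k)\Big\}.$$
At every $t$, some $\omega_k$ has coefficient exactly one. Hence $\xi_\omega(t)$ has law $\nu$ for every $t$. Its derivatives of order $j$ are $O(h^{-j})$. We say that $t$ *touches* $k$ if $|t/h-k|_\infty<1$.

Put $z=B_0^\top x$, $t=B_v^\top x$ and $a=(\theta e_1-\sqrt{1-\theta^2}\,v)^\top x$. Then
$$z_1=\sqrt{1-\theta^2}\,t_1+\theta a,$$
and $t$ and $a$ are independent under $\varphi_p$. With $R$ and $U$ from Lemma A.5, define the density
$$\rho_{v,\omega}(x)=\varphi_p(x)R(\xi_\omega(t),a).$$
Consider two regressions for the first response:
$$y_1=\sqrt{1-\theta^2}\,t_1+\lambda\xi_\omega(t)+\epsilon_1=z_1+\lambda\{\xi_\omega(t)-\mu a\}+\epsilon_1, \tag{A.7}$$
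$$y_1=z_1+\lambda U(\xi_{\omega'}(z))+\epsilon_1, \tag{A.8}$$
where $\omega'$ is an independent copy of $\omega$. In both, $\epsilon\sim N(0,I_q)$, $y_k=z_k+\epsilon_k$ for $2\le k\le r$, and $y_k=\epsilon_k$ for $k>r$. The frame is $B_v$ in (A.7) and $B_0$ in (A.8).

For large $K$, all these models lie in $\mathcal P$. Indeed, the directional derivatives of $R(\xi_\omega(t),a)$ of orders $1\le j\le\beta$ are at most $C\mu h^{-j}(1+|a|)\le C(1+|a|)$. With $1/2\le R\le2$, this gives the conditions on the design. The link perturbations have derivatives $O(\lambda h^{-j})=O(1)$ for $j\le\alpha$. They are also uniformly $O(\lambda)$, so they change $M$ by $O(\lambda)$ in operator norm. By (3), $\sigma_r(M)\ge1/2$.

Averaging over $\omega$ and $\omega'$, define three laws of the data:

- $\mathbb P_v$ has design $\rho_{v,\omega}$ and regression (A.7);
- $\mathbb Q_v$ has design $\rho_{v,\omega}$ and regression (A.8);
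- $\mathbb Q_0$ has design $\varphi_p$ and regression (A.8).

Let $D_x$ be the divergence of the covariate law under $\mathbb P_v$ from $\varphi_p^{\otimes n}$. Let $D_y$ be the expected conditional divergence of the responses under $\mathbb P_v$ from those under (A.8), given all covariates. Then
$$\mathrm{KL}(\mathbb P_v\|\mathbb Q_v)=D_y,\qquad\mathrm{KL}(\mathbb P_v\|\mathbb Q_0)=D_x+D_y. \tag{A.9}$$

*Step 2: neighbors and posteriors.* Subscripts $i,j$ now index observations. For $i\ne j$, write $i\sim j$ if $|t_i-t_j|_\infty<2h$ or $|z_i-z_j|_\infty<2h$. Put
$$V_i=1+|a_i|+|t_i|,\qquad N_i=\sum_{j\sim i}V_j .$$
Given $\omega$, the covariates are independent with density at most $2\varphi_p$. Thus $E(V_j^2\mathbf 1_{j\sim i}\mid x_i,\omega)\le Ch^r$. Since $nh^r\le1$, it follows that
$$E(V_i^2N_i^2)\le Cnh^r. \tag{A.10}$$

Let $\mathcal K\subset\mathbb Z^r$ be finite. Condition on some of the observations $x_j$ and on all $\omega_k$ with $k\notin\mathcal K$. The density of $\omega_{\mathcal K}$ is then proportional to $\prod_jR(\xi_\omega(t_j),a_j)$. The product runs over the conditioning observations for which $t_j$ touches $\mathcal K$. Since $|\ln R(\xi,a_j)|\le C\mu V_j$,
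$$\mathrm{TV}\big(\text{law of }\omega_{\mathcal K},\ \text{uniform}\big)\le C\mu\sum_{j:\ t_j\text{ touches }\mathcal K}V_j. \tag{A.11}$$
By averaging, (A.11) also holds when we condition on fewer coordinates of $\omega$.

*Step 3: the covariates.* Let $\pi_i$ be the law of $\xi_\omega(t_i)$ given $x_1,\dots,x_{i-1}$ and $t_i$. By (A.11), $\mathrm{TV}(\pi_i,\nu)\le C\mu N_i$.

Given the earlier observations, $t_i$ and the component of $x_i$ orthogonal to the directions of $t$ and $a$ are standard normal. The conditional density of $a_i$ relative to $\varphi_1$ is
$$\int R\,d\pi_i=1+\int(R-1)\,d(\pi_i-\nu).$$
Its $\chi^2$ divergence from the standard normal law is at most $C\mu^4N_i^2$. The chain rule and (A.10) give
$$D_x\le Cn^2h^{r+4\beta}. \tag{A.12}$$

*Step 4: isolated labels.* Condition on all covariates. Call a labeled observation *isolated* if $N_i=0$. Under both regressions, its response is independent of all the other responses. The conditional divergence therefore splits into one term for each isolated label and one term for the rest.

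For an isolated label, the two laws of $y_{i1}-z_{i1}$ are normal location mixtures. The mixing variables are $\lambda(\xi-\mu a_i)$ under $R(\cdot,a_i)\nu$, and $\lambda U(\xi)$ under $\nu$. Let $m_k$ and $m_k'$ be their moments. The second variable is centered and $O(\lambda)$, so its mixture density is at least $\varphi_1/2$ by Jensen's inequality. A Hermite expansion, as in Wu and Yang (2020), then bounds the divergence by
$$2\sum_{k\ge1}(m_k-m_k')^2/k!\,.$$
For $|a_i|\le\mu^{-1/2}$, Lemma A.5(c) bounds this by $C(\lambda^{2d+2}+e^{-c/\mu})$. For larger $|a_i|$, convexity bounds the divergence by $C(1+a_i^2)$, which contributes $O(e^{-c/\mu})$ in expectation. Since $d=r+\gamma$, the isolated labels contribute at most $Cn_\ell h^{r+2\gamma}$ to $D_y$.

*Step 5: the remaining labels.* We couple the posterior of $\omega$ with the prior of $\omega'$ by the transform of Rosenblatt (1952). Order the finitely many indices touched by some $t_j$ or $z_j$. Let $\omega_k'$ be the conditional distribution function of $\omega_k$, given the covariates and the earlier coordinates, evaluated at $\omega_k$. Given the covariates, the $\omega_k'$ are independent and uniform.

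The difference $|\omega_k-\omega_k'|$ is at most the distance in (A.11) with $\mathcal K=\{k\}$. Hence
$$|\xi_\omega(t_i)-\xi_{\omega'}(t_i)|\le C\mu(V_i+N_i).$$
Since $\lambda\le h$, we also have
$$|\xi_{\omega'}(t_i)-\xi_{\omega'}(z_i)|\le C\theta V_i/h\le C\mu V_i .$$
With Lemma A.5(b), these bounds show that the means in (A.7) and (A.8) differ by at most $C\theta(V_i+N_i)$. When $N_i>0$, we have $V_i+N_i\le2V_iN_i$. By joint convexity, the divergence of the non-isolated responses is at most $C\theta^2\sum_{i\le n_\ell}V_i^2N_i^2$. Using (A.10) and Step 4,
$$D_y\le Cn_\ell nh^{r+2\gamma}. \tag{A.13}$$

*Step 6: conclusion.* We have $h_*=\max\{h_1,\min(h_2,h_3)\}$. If $h_*=h_1$ or $p<p_0$, then $h_*\le Ch_1$. For small $c_2$, (A.9) and (A.13) then give case (i) with $\mathbb Q=\mathbb Q_v$. Otherwise $h_*=\min(h_2,h_3)$ and $p\ge p_0$, and (A.9), (A.12) and (A.13) give case (ii) with $\mathbb Q=\mathbb Q_0$. In both cases the risk is at least $c\theta\asymp h_*^\gamma$. ∎

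### A.4. Proof of Corollary 1

The inequalities $h_1^\gamma\lesssim\varepsilon$, $h_2^\gamma\lesssim\varepsilon$ and $h_3^\gamma\lesssim\varepsilon$ are equivalent, respectively, to
$$n\gtrsim N/p,\qquad n\gtrsim\sqrt{pN}\,\varepsilon^{-2\beta/\gamma},\qquad n\gtrsim N .$$
The median satisfies $h_*^\gamma\lesssim\varepsilon$ exactly when at least two of them hold. The first claim follows from Theorems 1 and 2. The median of the three thresholds lies between $N/p$ and $N$, and $N\le n_\ell$ when $r\le2\gamma$. ∎

### A.5. Proof of Theorem 3

It suffices to compute a frame $\widetilde B$ with $\operatorname{dist}(\widetilde B,B)\le C\delta$, with failure probability $O(\mathcal E)$. The pilot can then search a $\delta$-net of the orthonormal bases of $\mathcal S(\widetilde B)$. This net has constant size, and the proof of Lemma A.2 still applies. We reserve half of the pilot labels and half of the covariate pool for computing $\widetilde B$.

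By Lemma A.1(a), the density of $B^\top x$ is at most $Ce^{-c|z|^2}$. Under this Gaussian weight, truncating the Hermite series of the Lipschitz function $F$ at degree $k$ gives $L^2$ error at most $C/\sqrt k$. Let $\Phi(x)=(1,x,\dots,x^{\otimes k})$. For a constant $k=k(\delta)$, there is therefore a matrix $\Xi$ with
$$\|\Xi\|\le C_\delta,\qquad\|F(B^\top x)-\Xi^\top\Phi(x)\|_{L^2}\le\delta .$$

We use ridge-regularized score matching (Hyvärinen, 2005). Put
$$\Sigma=E\Phi\Phi^\top,\qquad Z=E\,D\Phi=E\Phi s^\top,\qquad A=(\Sigma+\kappa I)^{-1}Z,\qquad s_A=A^\top\Phi .$$
For unit $v$,
$$\|v^\top s_A\|_{L^2}^2+\kappa|Av|^2=E\{(v^\top s_A)(v^\top s)\}.$$
By the Cauchy–Schwarz inequality, both terms on the left are at most $C$. Also $E\{(s-s_A)\Phi^\top\}=\kappa A^\top$.

Let $\bar y=y\mathbf 1\{|y|\le C_\delta\}$, with the constant chosen so that $\|y-\bar y\|_{L^2}\le\delta$. Then
$$\|E(s_A\bar y^\top)-M\|\le C\delta+\kappa\|A^\top\Xi\|\le C\delta+C_\delta\sqrt\kappa .$$
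This is at most $C\delta$ for a small constant $\kappa$.

Estimate $\Sigma$ and $Z$ by sample means over the reserved covariates, and let $\widehat A$ be the resulting matrix. Then
$$\|\widehat A-A\|_F\le\kappa^{-1}\big(\|\widehat Z-Z\|_F+\|\widehat\Sigma-\Sigma\|_F\|A\|\big).$$
Since $\Phi$ has at most $(k+1)p^k$ entries, each with bounded fourth moment, $E\|\widehat A-A\|_F^2\le p^{C_\delta}/n$.

Let $\widetilde M$ be the average of $\widehat A^\top\Phi(x)\bar y^\top$ over the reserved labels. As $E|s_A|^2\le Cp$ and $\bar y$ is bounded,
$$E\|\widetilde M-E(s_A\bar y^\top)\|_F^2\le C_\delta\,p/n_\ell+p^{C_\delta'}/n .$$
If $n\ge p^{2C_\delta'}$ and $\mathcal E\le1$, the right side is $O(\mathcal E)$. By Chebyshev's inequality, $\|\widetilde M-M\|\le C\delta$ except with probability $O(\mathcal E)$. By (3), Assumption 3 and singular subspace perturbation, the top $r$ left singular vectors of $\widetilde M$ give the required $\widetilde B$.

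The remaining work consists of polylogarithmically many pair sums and $p\times p$ eigendecompositions. ∎

### A.6. Proofs of Lemmas in the Appendix

**Proof of Lemma A.1.** (a) Put $f=\exp\{c(v^\top w)^2\}$, $A(u)=e^{c|u|^2}[f](u)$ and $k=r+1$. By Fubini's theorem, $A$ has weak gradient
$$\nabla A=e^{c|u|^2}\int f\,(2cu-W^\top s)\,\rho\,dw .$$
Jensen's inequality gives
$$\int\big(A+|\nabla A^{1/k}|^k\big)\,du\le E\big\{e^{c|u|^2}f\,(1+|2cu-W^\top s|^k)\big\}.$$
For small $c$, the right side is at most $C$ by Hölder's inequality and Assumption 1. Since $k>r$, Morrey's embedding $W^{1,k}(\mathbb R^r)\subset L^\infty$ gives $A\le C$ almost everywhere. Continuity of $\rho$ and Fatou's lemma extend the bound to every $u$.

(b) Let $\partial$ be a derivative in $u$ of order at most $\beta$. For unit $v$, part (a) gives
$$|v^\top\partial Q(u)|^2\le[(v^\top w)^2](u)\int\frac{(\partial\rho)^2}\rho\,dw\le C\int\frac{(\partial\rho)^2}\rho\,dw .$$
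The right side does not depend on $v$, so it bounds $|\partial Q(u)|^2$. Its integral over $u$ is at most $C$ by Assumption 2, because polarization expresses mixed derivatives through directional ones. The same argument applies to $g$. Finally, (5) and (A.1) give $\operatorname{tr}\Gamma_j\le C\|Q\|_{H^\beta}^2$. ∎

**Proof of Lemma A.2.** The net of links is finite by the Arzelà–Ascoli theorem, so there are at most $e^{C_\delta p}$ candidate pairs. One of them has $L^2$ error at most $C\delta$. The losses are uniformly sub-exponential. By Bernstein's inequality and a union bound, all empirical risks are within $\delta^2$ of their means with the stated probability. Excess risk equals squared $L^2$ error, which proves (A.2).

Stein's identity gives $(I-WW^\top)E\{s\,G(W^\top x)^\top\}=0$. Hence (A.2) implies $\|(I-WW^\top)M\|\le C\eta$. By (3) and Assumption 3, $\|(I-WW^\top)B\|\le C\eta$. For small $\eta$, the singular values of $S=W^\top B$ therefore lie in $[1/2,1]$. Take
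$$\Theta^*=(I-WW^\top)BS^{-1},\qquad F^*(u)=F(S^\top u).$$
Then $W+\Theta^*=BS^{-1}$, and the claims follow. ∎

**Proof of Lemma A.3.** Constants here do not depend on $b$ or $\eta$. We have $\|\phi\|\le C$ and $\|D\phi\|\le C/b$. The upper bound follows from the identity $\Psi=E[(gw-Q)e^\top\phi]$, with $e=F^*(u+\Delta^\top w)-F^*(u)$, by testing against unit vectors.

For the lower bound, let $d=\|\Delta\|_F>0$. Put $\Delta_0=\Delta/d$, $a=\Delta_0^\top w$ and $\tilde a=ga-[a]$. Then
$$d^{-2}\langle\Psi,\Delta\rangle=\int_0^1E\big[\{DF^*(u+tda)\,a\}^\top\phi\,\tilde a\big]\,dt .$$

We first replace $DF^*(u+tda)$ by $DG(u)$. Let $f_t=F^*(u+tda)-G(u)$. By (A.2) and the Lipschitz bounds, $\|f_t\|_{L^2}\le C\eta$. Integration by parts in $u$ gives
$$E\big[\{(D_uf_t)a\}^\top\phi\tilde a\big]=E\big[f_t^\top\{\phi\tilde a\,(a^\top W^\top s)-D_u(\phi\tilde a)\,a\}\big].$$
The expression in braces on the right has $L^2$ norm at most $C/b$. To see this, use $|\tilde a|\le C(1+|a|)$ and Lemma A.1, which gives
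$$E\big\{|a|^4|\nabla g|^2+|a|^2\|D[a]\|^2\big\}\le C\big(\|g\|_{H^1}^2+\|Q\|_{H^1}^2\big)\le C .$$
It follows that
$$d^{-2}\langle\Psi,\Delta\rangle=\int\operatorname{tr}(A\,DG^\top\phi)\,du+O(\eta/b),\qquad A=g[aa^\top]-[a][a]^\top .$$

By Lemma A.1(a) and Assumption 1, $\int\|\nabla A\|\,du\le C$. Put $\bar G=k_b*G$, so that $\phi=k_b*D\bar G$. Move this convolution onto $A\,DG^\top$. The difference between $k_b*(A\,DG^\top)$ and $A\,D\bar G^\top$ has $L^1$ norm at most $Cb$. Since $A=g^2\operatorname{Cov}(a\mid u)$, we obtain
$$d^{-2}\langle\Psi,\Delta\rangle=I_0+O(b+\eta/b),\qquad I_0=E\big[g\,|D\bar G\,\{a-E(a\mid u)\}|^2\big]. \tag{A.14}$$

It remains to bound $I_0$ from below. Let $\sigma=(\Delta_0-W\Theta^\top\Delta_0)^\top s(x)$. The variable $u$ is constant along the columns of $\Delta_0-W\Theta^\top\Delta_0$. Stein's identity therefore gives $E(\sigma\mid u)=0$ and $E(a\sigma^\top\mid u)=\Delta_0^\top\Delta_0$. Consequently
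$$E\big[g\,\|\Delta_0D\bar G^\top\|_F^2\big]=E\big[g\,\langle D\bar G\{a-E(a\mid u)\},\,D\bar G\,\sigma\rangle\big]\le C\sqrt{I_0}. \tag{A.15}$$
Stein's identity also gives
$$E\,D\bar G^\top=E\{W^\top s\,\bar G(u)^\top\}=W^\top M+O(b+\eta).$$
For small $b$ and $\eta$, this matrix has $r$-th singular value at least $1/(2K)$. Hence $E\|\Delta_0D\bar G^\top\|_F^2\ge1/(4K^2)$. For any $t>0$,
$$P\{g(u)\le t\}\le\sqrt t\int\sqrt g\le C\sqrt t .$$
Since $D\bar G$ is bounded, the left side of (A.15) is at least $t\{1/(4K^2)-C\sqrt t\}$. A small constant $t$ gives $I_0\ge c$, and (A.14) completes the proof. ∎

**Proof of Lemma A.4.** (a) Each cube has probability at most $Ch^r$. By the Cauchy–Schwarz inequality, the conditional mean of $f$ given either argument has second moment at most $Ch^rE\|f\|_F^2$. The claim follows from the Hoeffding decomposition.

(b) Write $w=\bar w+\tilde w$, where $\bar w=E(w\mid u)$. Lemma A.1(a) gives $g|\bar w|^2\le C$ and $[|w|^2]\le Cp$. Hence $T(u,u')(\bar ww'^\top+\tilde w\bar w'^\top)$ has second moment at most $Cph^r$. Part (a) and $mh^r\le1$ give the required bound for this part of $f$.

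For the remaining part, put $\kappa(u)^2=\ln\{C'/g(u)\}$, with $C'$ large enough that $\kappa\ge1$. By Lemma A.1(a) and Jensen's inequality, $v^\top\tilde w/\kappa(u)$ has conditional $\psi_2$-norm at most $C$ for every unit $v$. Condition on all $u_i$ and $u'_{i'}$, and let
$$A_{ii'}=T(u_i,u'_{i'})\,\kappa(u_i)\kappa(u'_{i'}).$$
By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), a bilinear form with matrix $A$ in independent centered sub-Gaussian variables exceeds $C(\sqrt t\,\|A\|_F+t\|A\|)$ in absolute value with probability at most $2e^{-t}$. A union bound over two $1/4$-nets of the sphere gives
$$E\Big\|\sum_{i,i'}T(u_i,u'_{i'})\tilde w_i\tilde w_{i'}'^\top\Big\|\le C\,E\big(\sqrt p\,\|A\|_F+p\|A\|\big).$$
Since $g\kappa^2\le C$, we have $E\|A\|_F^2\le Cm^2h^r$.

The matrix $A$ has one block for each cube $\mathcal O$. Let $S_{\mathcal O}=\sum_{u_i\in\mathcal O}\kappa(u_i)^2$, and define $S'_{\mathcal O}$ likewise. Then $\|A\|\le\max_{\mathcal O}(S_{\mathcal O}+S'_{\mathcal O})$. Moreover,
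$$Ee^{S_{\mathcal O}}\le(1+C'h^r)^m\le e^{C'} .$$
There are $O(h^{-r})$ cubes, so $E\|A\|\le C\ln(2/h)\le C/h$. Finally, $p/h\le m\sqrt{ph^r}$ by hypothesis. Dividing by $m^2$ proves (b). ∎

**Proof of Lemma A.5.** The law $\nu$ has infinite support. Hence for $0\le j\le d$ there is a polynomial $S_j$ of degree at most $d$ such that
$$\int S_jP\,d\nu=\int P^{(j)}\,d\nu$$
for all polynomials $P$ of degree at most $d$. In particular, $S_0=1$, and $\int S_j\,d\nu=0$ for $j\ge1$. With $\mathrm{He}_j$ the probabilists' Hermite polynomials, put
$$R^\circ(\xi,a)=\sum_{j=0}^d\frac{\mu^j}{j!}\mathrm{He}_j(a)S_j(\xi).$$
The generating function of the $\mathrm{He}_j$ shows that, for every such $P$,
$$\int P(\xi-\mu a)R^\circ\,d\nu=\int e^{\mu a\partial-\mu^2\partial^2/2}e^{-\mu a\partial}P\,d\nu=\int e^{-\mu^2\partial^2/2}P\,d\nu. \tag{A.16}$$
Here $\partial=d/d\xi$, and all series terminate. The right side does not depend on $a$, and it differs from $\int P\,d\nu$ by $O(\mu^2)$.

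Consider the map from polynomials $U$ of degree less than $d$ to the moments $(\int U^k\,d\nu)_{k=1}^d$. Its Jacobian at $U(\xi)=\xi$ has entries $k\int\xi^{k-1+j}\,d\nu$ for $0\le j<d$. This is a positive definite Hankel matrix with rescaled rows. By the inverse function theorem, there is a $U$ that has the moments prescribed by (A.16) and satisfies (b).

Let $\chi_0$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define $R$ from $R^\circ$ by replacing each $\mathrm{He}_j(a)$ with $j\ge1$ by $\mathrm{He}_j(a)\chi_0(a\sqrt\mu)$ minus its standard normal mean. These means are $O(e^{-c/\mu})$, so (c) follows from (A.16).

Both normalizations in (a) hold by construction. On the support of the cutoff, $\mu(1+|a|)\le3\sqrt\mu$. This gives $|R-1|\le C\sqrt\mu$ and the remaining bounds in (a). ∎
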